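# Doob's theorem and uniform orthogonality for independent observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** For i.i.d. observations, Doob's theorem on posterior consistency holds because a single measurable function of the data recovers every value of the parameter. Choi and Ramamoorthi proposed this property, uniform orthogonality, as the route to Doob's theorem for independent but non-identically distributed observations. We show that it is strictly stronger than the validity of Doob's theorem for all priors. Given any two distributions that are neither equal nor singular, we construct a model of independent observations, each following one of the two, in which every prior is consistent almost everywhere. Yet every estimator of a certain integer parameter has worst-case error probability one, even if it uses the whole infinite sequence. A complete separable parameter space carries such a gap, in normal regression with continuous means, exactly when it is not $\sigma$-compact. On the other hand, for linear regression over a closed convex subset of a separable Banach space, with unknown errors of finite variance, pairwise orthogonality already implies uniform orthogonality.

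## Contents

1. Introduction
2. Preliminaries
3. Erasable messages
4. Consistency without uniform orthogonality
5. The role of the parameter space
6. Convex regression models

## 1. Introduction

Suppose that $Y_1,Y_2,\ldots$ are independent given a parameter $\theta$, and let $P_\theta$ be their joint distribution. Doob [8] proved that in an identifiable i.i.d. model the posterior is consistent at almost every $\theta$, whatever the prior. The i.i.d. assumption enters only to provide a measurable function of the sequence that equals $\theta$ with $P_\theta$ probability one.

Choi and Ramamoorthi [6, Section 7.2] examined what remains when the observations are not identically distributed, as in regression with a fixed design. Three properties appear in their discussion. The weakest is that the $P_\theta$ are pairwise orthogonal. The next, which was their goal, is that Doob's conclusion holds for every prior. The strongest, which they call uniform orthogonality, is that the sample space splits measurably into disjoint sets, one carrying each $P_\theta$. They stressed how hard it can be to pass from the first property to the third, and they verified the third for simple linear regression.

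This paper asks whether the last two properties are the same. If every Bayesian is sure of learning the parameter, is there one procedure that learns all of its values?

We first recall what is known. The link between consistent estimates and zero-one sets goes back to Breiman, Le Cam and Schwartz [4]. Blackwell [2] showed by a category argument that no Borel function identifies the limit of every binary sequence that converges in probability to a constant. Blackwell and Ramamoorthi [3] used this to separate Bayes sufficiency from classical sufficiency. Mauldin, Preiss and von Weizsäcker [15] showed that the last two properties differ for general transition kernels, and agree for continuous kernels on $\sigma$-compact spaces.

Blackwell's construction needs dependence, since for independent binary variables the running averages identify the limit. For independent normal observations, Lev, Peled and Peres [13] showed that pairwise orthogonality does not suffice for recovery. They also proved, with an argument due to Tsirelson, that a compact set of signals can be told apart from pure noise if and only if this is possible under each prior. We know of no earlier result that decides our question for independent dominated observations on a general parameter space.

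The answer is negative, for every kind of noise. Let $F_0,F_1$ be any two distributions that are neither equal nor singular, for example $N(0,1)$ and $N(1,1)$. Theorem 4.1 gives a model in which each $Y_i$ has distribution $F_0$ or $F_1$ and Doob's theorem holds for every prior. In that model there is an integer parameter whose Bayes risk under zero-one loss, given all the data, is 0 for every prior, while its minimax risk is 1.

In the construction, the parameter divides the data into long blocks and announces some of its own digits at the head of each block. An announcement overrides whatever is written inside its block, but the noise occasionally erases it. Following Blackwell, we choose the insides of the blocks to defeat a given estimator. Two new difficulties arise. First, normal noise does not erase a signal without leaving a trace, so we hide the signal in one of a critical number of places. Second, the hiding places belong to the parameter and must themselves be announced later. We show that they can be announced too slowly for the estimator to use them.

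Section 2 fixes the definitions and gives a covering lemma. Section 3 produces erasures from an arbitrary pair of distributions, and Section 4 proves the main theorem. Section 5 shows that $\sigma$-compactness is exactly the condition on the parameter space that rules out such examples. Section 6 gives a positive result in infinite dimensions: in convex linear regression all three properties coincide.

## 2. Preliminaries

The observations take values in a Polish space $\mathcal Y$, and $\Theta$ is a Borel subset of a Polish space. Measurable always means Borel measurable. Given $\theta$, the $Y_i$ are independent with jointly measurable densities $f_{i,\theta}$ with respect to a $\sigma$-finite measure. The model is *continuous* if each map $\theta\mapsto f_{i,\theta}$ is continuous in $L_1$. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $\mathbb N=\{0,1,2,\ldots\}$.

The posterior is *consistent at* $\theta$ if $\Pi(\cdot\mid Y_1,\ldots,Y_n)$ converges weakly to $\delta_\theta$ a.s. $P_\theta$.

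**Definition 2.1.** The model has the *Doob property* if, for every prior $\Pi$, the posterior is consistent at $\Pi$-almost every $\theta$. It is *uniformly orthogonal* if there is a measurable set $E\subset\Theta\times\mathcal Y^\infty$ whose sections $E_\theta$ are disjoint and satisfy $P_\theta(E_\theta)=1$ for all $\theta$.

We follow the terminology of [6]. In [15] the second property is called complete orthogonality. The next statement is contained in Propositions 7.4 and 7.5 of [6] and their proof.

**Proposition 2.2.** *The model has the Doob property if and only if for every prior $\Pi$ there is a measurable $\phi:\mathcal Y^\infty\to\Theta$ with $P_\theta(\phi=\theta)=1$ for $\Pi$-almost all $\theta$. It is uniformly orthogonal if and only if one measurable $\phi$ satisfies this for all $\theta$.*

Thus uniform orthogonality implies the Doob property. Two-point priors show that the Doob property implies pairwise orthogonality.

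We need a measurable form of the usual covering of a small set by sets from an algebra. Countable sets carry the discrete topology throughout.

**Lemma 2.3.** *Let $(P_s)_{s\in S}$ be a probability kernel from a Polish space $S$ to a space $\Omega$ whose $\sigma$-field is generated by a countable algebra $\mathcal C$. Let $B\subset S\times\Omega$ be measurable, with $P_s(B_s)<\delta$ for all $s$. Then there are measurable maps $W_\ell:S\to\mathcal C$, $\ell\ge0$, such that for all $s$,*
$$
B_s\subset\bigcup_{\ell\ge0}W_\ell(s),\qquad P_s(W_\ell(s))\le 2\delta\,4^{-\ell}.
$$

*Proof.* Consider the measurable sets $A\subset S\times\Omega$ with the following property. For each $\tau>0$ there are measurable maps $C_n:S\to\mathcal C$ such that, for all $s$, the set $\bigcup_nC_n(s)$ contains $A_s$ and exceeds it by $P_s$ probability at most $\tau$.

This class contains the algebra of finite unions of rectangles with second side in $\mathcal C$, and it is closed under countable unions. It is also closed under decreasing limits $A^k\downarrow A$: for each $s$, take the first $k$ with $P_s(A^k_s\setminus A_s)\le\tau/2$ and use a cover of $A^k$ with excess $\tau/2$. By the monotone class theorem it contains $B$.

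Hence there are increasing sets $V_n(s)\in\mathcal C$, measurable in $s$, whose union $O(s)$ contains $B_s$ and has probability at most $2\delta$. Let $n_\ell(s)$ be the first $n\ge\ell$ with $P_s(O(s)\setminus V_n(s))\le2\delta4^{-\ell-1}$. Put $W_0=V_{n_0}$ and $W_\ell=V_{n_\ell}\setminus V_{n_{\ell-1}}$ for $\ell\ge1$. □

## 3. Erasable messages

We say that $P\ge\gamma Q$ *on* a set $H$ if $P(A)\ge\gamma Q(A)$ for all measurable $A\subset H$.

Consider an array of independent observations with $N$ rows of length $r$. Let $Q$ be its law when all entries have distribution $F_0$. Let $P_u$ be its law when the entries of row $u$ have distribution $F_1$ and the others have distribution $F_0$. Put $\bar P=N^{-1}\sum_uP_u$.

The next lemma tunes the array so that false alarms are as rare as we please, while a fixed fraction of $\bar P$ looks like pure noise. For normal observations this critical behavior is known from Burnashev and Begmatov [5].

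**Lemma 3.1.** *Let $F_0$ and $F_1$ be distinct and not mutually singular. After possibly interchanging them, the following holds. For every $\beta\in(0,1)$ there is $\gamma>0$ such that, for every $\tau>0$, there are $r$, $N$ and an event $A$ satisfying*

1. *$Q(A)\le\tau$;*
2. *$P_u(A)\ge1-\beta$ for every $u$;*
3. *$\bar P\ge\gamma Q$ on a set of $Q$ probability at least $1-\tau$.*

*Proof.* Let $L\in[0,\infty]$ be the likelihood ratio of $F_1^r$ to $F_0^r$, and let $L_u$ be its value on row $u$. The absolutely continuous part of $\bar P$ has density $N^{-1}\sum_uL_u$ with respect to $Q$.

Suppose first that $F_0$ and $F_1$ are not equivalent. Label them so that the part of $F_1$ absolutely continuous with respect to $F_0$ has mass $p\in(0,1)$. Choose $r$ with $p^r\le\beta$, and let $A=\{\max_uL_u=\infty\}$. Then $Q(A)=0$ and $P_u(A)=1-p^r$. By the law of large numbers, (3) holds with $\gamma=p^r/2$ when $N$ is large.

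Now suppose that they are equivalent. Choose $h>0$ with $16e^{-h}\le\tau\beta^2$. Under $F_1^r$, $\log L$ is a sum of $r$ nondegenerate i.i.d. real variables. The largest probability that such a sum gives to an interval of fixed length tends to 0 as $r\to\infty$ [17, Chapter III]. Also $F_1^r(L\le1)\le\mathrm{Aff}(F_0,F_1)^r\to0$, where Aff is the Hellinger affinity.

Take $r$ so large that every interval of length $2h+1$ has probability at most $\beta/2$, and $F_1^r(L\le1)<\beta/2$. There is then $q>0$ with
$$
F_1^r(\log L<q)\le\beta/2\le F_1^r(\log L\le q).
$$
Put $N=\lceil e^{q+h}\rceil$ and $A=\{\max_uL_u>Ne^h\}$. Markov's inequality gives $Q(A)\le e^{-h}\le\tau$. Moreover,
$$
P_u(A^c)\le F_1^r(\log L\le q+2h+1)\le\beta .
$$
Under $Q$, the variable $V=N^{-1}\sum_uL_u1\{L_u\le e^q\}$ has mean at least $\beta/2$ and variance at most $e^q/N\le e^{-h}$. Hence $Q(V<\beta/4)\le\tau$, which gives (3) with $\gamma=\beta/4$. □

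It is essential that $\gamma$ does not depend on $\tau$.

We shall arrange the data in *slots* $c=1,2,\ldots$. A *message* for slot $c$ is a pair $m=(b,w)$. Here $b\ge c$ is an integer, called the *end* of the message, and $w$ is a binary word of finite length $|w|\ge0$.

**Definition 3.2.** A *message system* specifies the following for each slot $c$:

- a Polish space $\mathcal Z_c$ and a probability $Q_c$ on it;
- for each message $m$, a finite nonempty family of probabilities $P_{c,m,u}$ on $\mathcal Z_c$, indexed by *keys* $u$;
- a measurable *decoder* $D_c$ on $\mathcal Z_c$, whose value is a message or the blank symbol $*$.

Write $\bar P_{c,m}$ for the average of $P_{c,m,u}$ over the keys. We require constants $\gamma_0,\gamma_1,\ldots>0$ such that, for all $c$, $m=(b,w)$ and $u$:

(M1) $Q_c(D_c\ne *)\le2^{-c}$ and $P_{c,m,u}(D_c\notin\{m,*\})\le2^{-c}$.

(M2) $P_{c,m,u}(D_c=*)\le2^{-|w|-1}$.

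(M3) $\bar P_{c,m}\ge\gamma_{|w|}Q_c$ on a set of $Q_c$ probability at least $1-2^{-b}$.

**Example 3.3** (Discrete observations). Let $\mathcal Z_c$ be the countable set consisting of the messages and $*$, and let $D_c$ be the identity. Take $Q_c=\delta_*$. Give each message a single key, with law $(1-\gamma_{|w|})\delta_m+\gamma_{|w|}\delta_*$, where $\gamma_\ell=2^{-\ell-1}$.

**Example 3.4** (Two distributions). Let $F_0,F_1$ be as in Lemma 3.1. Choose $0<\tau_{c,m}\le2^{-b}$ with $\sum_m\tau_{c,m}\le2^{-c}$. For each $c$ and $m$, take an array and an event $A_{c,m}$ from the lemma, with $\beta=2^{-|w|-1}$ and $\tau=\tau_{c,m}$.

Slot $c$ consists of these arrays, one for each $m$, with all entries independent. Under $Q_c$ every entry has law $F_0$. Under $P_{c,m,u}$, row $u$ of array $m$ has entries with law $F_1$, and all other entries have law $F_0$.

Let $D_c$ be the first $m$, in a fixed enumeration, for which $A_{c,m}$ occurs, and let $D_c=*$ if there is none. Parts (1), (2) and (3) of the lemma give (M1), (M2) and (M3).

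Condition (M3) means that removing one message out of many goes unnoticed. A similar device is used in the analysis of privacy under shuffling [1].

**Lemma 3.5.** *For $j=1,\ldots,J$, let $R_j$ and $Q_j$ be probabilities with $R_j\ge\gamma Q_j$ on a set $H_j$ such that $Q_j(H_j)\ge1-\tau$. Let $R=\bigotimes_jR_j$. Let $R'$ be the mixture obtained by replacing one uniformly chosen factor $R_j$ by $Q_j$. Then*
$$
\|R-R'\|\le\tau+(\gamma J)^{-1/2}.
$$

*Proof.* Let $\rho_j\le1/\gamma$ be the density of $Q_j(\cdot\cap H_j)$ with respect to $R_j$, and let $\bar\rho=J^{-1}\sum_j\rho_j$. Under $R$ the $\rho_j$ are independent, with means in $[1-\tau,1]$ and variances at most $1/\gamma$. For every event $A$ we have $R'(A)\ge\int_A\bar\rho\,dR$. Therefore
$$
R(A)-R'(A)\le\int(1-\bar\rho)_+\,dR\le\tau+(\gamma J)^{-1/2}.\qquad\square
$$

## 4. Consistency without uniform orthogonality

**Theorem 4.1.** *Let $F_0$ and $F_1$ be distinct probabilities on $\mathcal Y$ that are not mutually singular. There exist a zero-dimensional Polish space $\Theta$, continuous functions $x_i:\Theta\to\{0,1\}$, and a continuous function $\alpha$ from $\Theta$ onto $\mathbb N$, such that the model*
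$$
Y_i\sim F_{x_i(\theta)}\quad\text{independently},\qquad i=1,2,\ldots,
$$
*has the following properties.*

1. *For every prior $\Pi$, the posterior is consistent at $\Pi$-almost every $\theta$.*
2. *Let $\psi:\mathcal Y^\infty\to\mathbb N$ be measurable and let $\delta>0$. There are a finitely supported probability $\lambda$ and priors $\Pi_a$ carried by $\{\alpha=a\}$, $a\in\mathbb N$, such that for every $a$ the law of $\psi$ under $\int P_\theta\,\Pi_a(d\theta)$ is within $\delta$ of $\lambda$ in total variation.*

*In particular, $\inf_\theta P_\theta(\psi=\alpha(\theta))=0$ for every measurable $\psi$, and the model is not uniformly orthogonal.*

We carry out the construction for an arbitrary message system and specialize at the end.

### 4.1. The model

A *state* of slot $c$ is either $0$ or a triple $(b,w,u)$ consisting of a message and one of its keys. State $0$ gives the slot the law $Q_c$, and state $(m,u)$ gives it the law $P_{c,m,u}$. Let $S_c$ be the countably infinite set of states, and put
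$$
S=\prod_cS_c,\qquad\Omega=\prod_c\mathcal Z_c .
$$
For $s\in S$, let $P_s$ be the corresponding product law of $Z=(Z_1,Z_2,\ldots)\in\Omega$. For a finite sequence of states $t=(t_1,\ldots,t_n)$, let $P_t$ be the corresponding law of $(Z_1,\ldots,Z_n)$, and let $[t]\subset S$ be the set of extensions of $t$.

For $\theta=(a,s)\in\mathbb N\times S$, put $\alpha(\theta)=a$ and $P_\theta=P_s$. Number each $S_c$ by $\mathbb N$, write $\#s_c$ for the number of $s_c$, and define the binary *code*
$$
\kappa(\theta)=0^a\,1\,0^{\#s_1}\,1\,0^{\#s_2}\,1\cdots .
$$
The map $\kappa$ is a homeomorphism onto the set of binary sequences with infinitely many ones. Its first $\ell$ digits depend only on $a,s_1,\ldots,s_{\ell-1}$.

Let $\Theta$ consist of those $\theta=(a,s)$ for which there are slots $1=c_1<c_2<\cdots$, called *heads*, such that:

(a) the state at $c_k$ has the form $(c_{k+1}-1,w_k,u_k)$;

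(b) every nonzero state strictly between $c_k$ and $c_{k+1}$ has end less than $c_{k+1}$;

(c) each $w_k$ is an initial segment of $\kappa(\theta)$, and $|w_1|\le|w_2|\le\cdots$;

(d) $|w_k|\to\infty$.

The heads are determined recursively by (a). Any failure of (a)–(c) is visible in finitely many coordinates, so these conditions define a closed set. Within that set, (d) is a $G_\delta$ condition. Hence $\Theta$ is a zero-dimensional Polish space.

### 4.2. Doob's theorem

Among the slots $c\le n$ at which $D_c(Z_c)$ is a message with end at least $n$, take the first. Let $T_n$ be the word of that message. If there is no such slot, let $T_n$ be the empty word. We regard words as points of $\{0,1\}^\infty$ by appending zeros.

**Lemma 4.2.** *For every $\theta\in\Theta$, $T_n\to\kappa(\theta)$ in $P_\theta$ probability. For every prior $\Pi$ there is a measurable $\phi:\Omega\to\Theta$ with $P_\theta(\phi=\theta)=1$ for $\Pi$-almost all $\theta$.*

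*Proof.* Call a decoded message *false* if it is not the message specified by the state of its slot. Let $c_k\le n<c_{k+1}$. By (a) and (b), every true message before slot $c_k$ has end less than $n$. Thus $T_n=w_k$ unless the message at $c_k$ is not decoded correctly, or an earlier slot yields a false message with end at least $n$. By (M1) and (M2),
$$
P_\theta(T_n\ne w_k)\le2^{-|w_k|-1}+2^{-c_k}+\sum_cP_\theta(D_c\text{ is false and has end}\ge n).
$$
The term indexed by $c$ is at most $2^{-c}$ and tends to 0 as $n\to\infty$. So the right side tends to 0, and (c) and (d) give the first claim.

For any prior, the convergence also holds in probability under the joint law of $(\theta,Z)$. It therefore holds almost surely along a subsequence. Let $\phi$ be $\kappa^{-1}$ of the limit along that subsequence when the limit exists in the Borel set $\kappa(\Theta)$, and a fixed point of $\Theta$ otherwise. □

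### 4.3. Failure of every estimator

**Lemma 4.3.** *Let $\psi:\Omega\to\mathbb N$ be measurable and let $\delta>0$. There are a finitely supported probability $\lambda$ and priors $\Pi_a$ on $\Theta\cap\{\alpha=a\}$ such that, for every $a\in\mathbb N$, the law of $\psi$ under $\int P_\theta\,\Pi_a(d\theta)$ is within $6\delta$ of $\lambda$.*

*Proof.* **Step 1: finite descriptions of $\psi$.** In this step $s$ ranges over all of $S$. Let $\mathcal C$ be a countable generating algebra on $\Omega$, each member of which depends on finitely many slots. Enumerate the functions $\Omega\to\mathbb N$ that take finitely many values and have level sets in $\mathcal C$. Let $\psi_s$ be the first of them with $P_s(\psi\ne\psi_s)<\delta$. The map $s\mapsto\psi_s$ is measurable, so Lemma 2.3 gives measurable maps $W_\ell:S\to\mathcal C$ with
$$
\{\psi\ne\psi_s\}\subset\bigcup_{\ell\ge0}W_\ell(s),\qquad P_s(W_\ell(s))\le2\delta4^{-\ell}.\tag{4.1}
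$$

A Borel map from a Polish space to a countable set has a continuous restriction to some dense $G_\delta$ set [11, Theorem 8.38]. Hence there are dense open sets $G_\ell\subset S$, $\ell\ge0$, such that $s\mapsto\psi_s$ and all the $W_\ell$ have continuous restrictions to the dense set $G=\bigcap_\ell G_\ell$.

Call a sequence $t=(t_1,\ldots,t_n)$ *$\ell$-settled* if:

- $[t]\subset G_\ell$;
- $\psi_s$ and $W_\ell(s)$ are constant for $s\in G\cap[t]$, with values denoted by $\psi_t$ and $W_\ell(t)$;
- $\psi_t$ and $W_\ell(t)$ depend only on $Z_1,\ldots,Z_n$.

Every finite sequence has an $\ell$-settled extension: extend it to a point of $G$ and take a long enough initial segment. Every extension of an $\ell$-settled sequence is $\ell$-settled. By (4.1),
$$
P_t(W_\ell(t))\le2\delta4^{-\ell}\qquad\text{whenever $t$ is $\ell$-settled}.\tag{4.2}
$$
Given finitely many sequences of the same length, a single continuation makes all of them $\ell$-settled. To find it, treat the sequences in turn and lengthen the continuation each time.

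**Step 2: the blocks.** Choose positive integers $J_\ell$ with
$$
(\gamma_\ell J_\ell)^{-1/2}\le\delta2^{-\ell-1}.
$$
We divide the slots into consecutive intervals, called blocks. The first $J_0$ blocks form stage 0, the next $J_1$ form stage 1, and so on. The first slot of a block is its head. Every other slot receives a fixed state.

Call a sequence of states for an initial run of blocks *admissible* if it has the fixed states off the heads, and the head of each block $[c,b]$ of stage $i$ has either state $0$ or a state $(b,w,u)$ with $|w|=i$. Each initial run has finitely many admissible sequences.

The blocks and fixed states are chosen recursively. Suppose that the next block begins at $c$ and belongs to stage $\ell$. By Step 1 there is a continuation $v$ such that $(t,0,v)$ is $\ell$-settled for every admissible $t$ of length $c-1$. Append zeros to $v$ until its last slot $b$ exceeds all the ends occurring in $v$ and satisfies $2^{-b}\le\delta2^{-\ell-1}$. The new block is $[c,b]$, and its fixed states are $v$. This ensures the following.

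(4.3) *An admissible sequence with state $0$ at some head of stage $\ell$ is $\ell$-settled.*

**Step 3: the priors.** Fix $a\in\mathbb N$. We generate $\theta=(a,s)$ stage by stage, using the fixed states off the heads. At least $\ell$ slots precede stage $\ell$, so the word $w^\ell$ formed by the first $\ell$ digits of $\kappa(\theta)$ is known when that stage begins. Give the head of each block $[c,b]$ of the stage the state $(b,w^\ell,u)$, with independent uniformly chosen keys. Conditions (a)–(d) hold, so this defines a prior $\Pi_a$ on $\Theta\cap\{\alpha=a\}$.

Let $M_a$ be the joint law of $(\theta,Z)$. Given the earlier stages, stage $\ell$ can equally be generated in the following order.

1. Draw the observations off the heads from their fixed laws.
2. At the head of each block $[c,b]$, independently draw $Z_c$ from $\bar P_{c,(b,w^\ell)}$.
3. Draw each key from its conditional distribution given $Z_c$, using a fixed version defined on all of $\mathcal Z_c$.

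Define a second law $M'_a$ by one change. At each stage $\ell$, select a head $j_\ell$ uniformly and draw its observation from $Q_{j_\ell}$. All keys, including the one at $j_\ell$, are still drawn by rule 3.

By (M3) and Lemma 3.5, for every past the two conditional laws of the states and observations in stage $\ell$ differ by at most $\delta2^{-\ell}$. Coupling the stages successively gives, for the laws of $(\theta,Z)$,
$$
\|M_a-M'_a\|\le2\delta.\tag{4.4}
$$

Under $M'_a$, let $\sigma\in S$ be obtained from $s$ by changing the state at every $j_\ell$ to $0$. Let $\sigma^\ell$ be its restriction to stages $0,\ldots,\ell$. By (4.3), $\sigma^\ell$ is $\ell$-settled. Hence $\sigma\in G$, $\psi_\sigma=\psi_{\sigma^0}$ and $W_\ell(\sigma)=W_\ell(\sigma^\ell)$. The inclusion in (4.1) holds pointwise, so
$$
\{\psi(Z)\ne\psi_{\sigma^0}(Z)\}\subset\bigcup_{\ell\ge0}B_\ell,\qquad B_\ell=\{Z\in W_\ell(\sigma^\ell)\}.\tag{4.5}
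$$

**Step 4: the cost of announcing the keys.** We cannot apply (4.2) directly. The key at $j_\ell$ depends on the noise in that slot and enters later words, so the conditional law of $Z$ given $\sigma$ need not be $P_\sigma$. However, up to stage $\ell$ this dependence passes through only $\ell$ binary digits. We sum over their values, as in the description length bounds of adaptive data analysis [9].

Under $M'_a$, the conditional law of stage $i$, including its selected head, depends on the past only through $w^i$. Denote it by $K_i(w^i,\cdot)$. For a fixed word $w$ of length $\ell$, with initial segments $w|i$, put
$$
M^w=\bigotimes_{i=0}^{\ell}K_i(w|i,\cdot).
$$
Under $M^w$ the words are not random. The keys at unselected heads are independent and uniform, and $\sigma^\ell$ omits the keys at selected heads. Thus, given $\sigma^\ell$, the observations in these stages have law $P_{\sigma^\ell}$. By (4.3) and (4.2),
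$$
M^w(B_\ell)\le2\delta4^{-\ell}.
$$

Each $w^i$ is a function of $a$ and the stages before $i$. On the event $\{w^\ell=w\}$ we have $w^i=w|i$ for all $i\le\ell$. So $M'_a$ and $M^w$ use the same transition kernels on this event, and
$$
M'_a(B_\ell\cap\{w^\ell=w\})=M^w(B_\ell\cap\{w^\ell=w\})\le2\delta4^{-\ell}.
$$
Summing over the $2^\ell$ words gives $M'_a(B_\ell)\le2\delta2^{-\ell}$. By (4.5),
$$
M'_a\big(\psi(Z)\ne\psi_{\sigma^0}(Z)\big)\le4\delta.\tag{4.6}
$$

The variable $\psi_{\sigma^0}(Z)$ takes finitely many values and depends only on stage 0. The word used in stage 0 is empty, so the law $\lambda$ of this variable under $M'_a$ does not depend on $a$. Now (4.4) and (4.6) prove the lemma. □

*Proof of Theorem 4.1.* Use the message system of Example 3.4, and list the entries of all the arrays as $Y_1,Y_2,\ldots$. If $Y_i$ lies in row $u$ of array $m$ in slot $c$, put $x_i(\theta)=1\{s_c=(m,u)\}$. This function is continuous. If $F_0$ and $F_1$ were interchanged in Lemma 3.1, replace $x_i$ by $1-x_i$.

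Part (1) follows from Lemma 4.2 and Proposition 2.2. Part (2) is Lemma 4.3 with $\delta/6$ in place of $\delta$, and it shows also that $\alpha$ is onto. Taking $a$ outside the support of $\lambda$ gives $\int P_\theta(\psi=a)\,\Pi_a(d\theta)\le\delta$. This proves the last assertion. □

**Remark 4.1.** The assumption on $F_0,F_1$ is necessary. If they are equal, the Doob property forces $\Theta$ to be a single point. If they are singular, the $x_i(\theta)$ are observed exactly, and identifiability gives uniform orthogonality.

**Remark 4.2.** Part (2) also shows that every test between two values of $\alpha$ has maximal error probabilities summing to at least one. No test improves on a coin toss, although each prior admits a test that never errs. For $F_0=N(0,1)$ and $F_1=N(1,1)$, the sequences $(x_i(\theta))_i$ form a Borel set of binary signals that can be recovered under every prior but does not admit recovery in the sense of [13].

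The construction also separates weak from strong consistency.

**Corollary 4.4.** *There is a continuous model of independent integer-valued observations in which some sequence of estimators $\hat\theta_n(Y_1,\ldots,Y_n)$ is consistent in probability at every $\theta$, but no sequence of estimators is almost surely consistent at every $\theta$.*

*Proof.* Use Example 3.3 with $Y_c=Z_c$, numbering the elements of $\mathcal Z_c$. Let $\hat\theta_n$ be a point of $\Theta$ whose code begins with the word $T_n$, if there is one, and a fixed point otherwise. The proof of Lemma 4.2 shows that $\hat\theta_n$ is consistent in probability. The limit of an almost surely consistent sequence would be a measurable function recovering every $\theta$, contrary to Lemma 4.3. □

**Remark 4.3.** Borel measurability, which is the requirement in [6], matters here. Under the continuum hypothesis, Mokobodzki's medial limit [16] of the digits of $T_n$ gives a universally measurable function that recovers every $\theta$. Note also that in Theorem 4.1 each $T_n$ uses infinitely many observations. We do not know whether Corollary 4.4 has a counterpart in normal regression.

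## 5. The role of the parameter space

The following result is essentially due to Mauldin, Preiss and von Weizsäcker [15]. We include a proof in our setting.

**Proposition 5.1.** *If a continuous model on a $\sigma$-compact space has the Doob property, then some sequence of estimators is almost surely consistent at every $\theta$.*

*Proof.* Let $K,K'$ be disjoint compact sets, with priors $\nu,\nu'$ on them. Proposition 2.2, applied to $(\nu+\nu')/2$, shows that the two marginal laws of the data are singular. Hence the total variation distance $\Delta_n(\nu,\nu')$ between the marginal laws of the first $n$ observations increases to 1.

Each $\Delta_n$ is lower semicontinuous on the weakly compact set of pairs $(\nu,\nu')$, so $\inf\Delta_n\to1$. By the minimax theorem of Le Cam and Kraft for dominated families [12], the infimum over tests of the sum of the two maximal errors is $1-\inf\Delta_n$. Rounding a test at $1/2$ at most doubles its errors. Thus there are nonrandomized tests between $K$ and $K'$ with uniformly small errors.

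Write $\Theta$ as an increasing union of compact sets $K_j$. Cover $K_j$ by finitely many compact pieces of diameter at most $1/j$. Test every disjoint pair of pieces using $n_j$ observations, where $n_j$ is strictly increasing and so large that the maximal errors sum to at most $2^{-j}$. Select a point from a piece that wins all its tests, or a fixed point if there is no such piece.

For $\theta\in K_j$, a given piece containing $\theta$ wins all its tests with probability at least $1-2^{-j}$. Any other such winner must meet it, and then the selected point is within $2/j$ of $\theta$. Use this estimator for $n_j\le n<n_{j+1}$ and apply the Borel–Cantelli lemma. □

Theorem 4.1 shows that no weaker condition on the parameter space will do.

**Theorem 5.2.** *For a Polish space $\Theta$, the following are equivalent.*

1. *$\Theta$ is $\sigma$-compact.*
2. *Every continuous model on $\Theta$ with the Doob property is uniformly orthogonal.*
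3. *The Doob property implies uniform orthogonality for every model $Y_i=\eta_i(\theta)+\epsilon_i$ with continuous $\eta_i:\Theta\to[0,1]$ and i.i.d. $N(0,1)$ errors.*

*Proof.* Propositions 5.1 and 2.2 give (1)⇒(2), and (2)⇒(3) is immediate.

Suppose that $\Theta$ is not $\sigma$-compact. By Hurewicz's theorem it contains a closed copy of $\mathbb N^\infty$, and every zero-dimensional Polish space embeds as a closed subset of $\mathbb N^\infty$ [11, Theorems 7.10 and 7.8]. So we may identify a closed set $\Theta_0\subset\Theta$ with the space of Theorem 4.1 for $N(0,1)$ and $N(1,1)$.

By Tietze's theorem, extend each $x_i$ to a continuous function $\Theta\to[0,1]$, and take one observation with this mean. Let $d\le1$ be a compatible metric and let $(\theta_k)$ be a dense sequence. Take in addition infinitely many observations with each of the means
$$
d(\theta,\Theta_0),\qquad d(\theta,\Theta_0)\,d(\theta,\theta_k),\quad k=1,2,\ldots .
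$$
By the strong law, the additional observations determine whether $\theta\in\Theta_0$, and they determine $\theta$ measurably when it is not. On $\Theta_0$ we use Theorem 4.1(1). By Proposition 2.2 the model has the Doob property.

Suppose that a measurable $\phi$ recovers every $\theta$. On $\Theta_0$ the additional observations are independent pure noise. Given the original observations, let $\psi$ be the value that $\alpha(\phi)$ takes with probability greater than $1/2$ over this noise, or 0 if there is no such value. Here $\alpha$ is set to 0 off $\Theta_0$. By Fubini's theorem, $\psi$ is measurable and recovers $\alpha(\theta)$ for every $\theta\in\Theta_0$. This contradicts Theorem 4.1. □

Thus the two properties agree for continuous models on open or closed subsets of Euclidean space. They can differ on every infinite-dimensional separable Banach space, since by Baire's theorem no such space is $\sigma$-compact.

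## 6. Convex regression models

The regression functions in Theorem 5.2 may be nonlinear. For linear functions on a convex set, we can go all the way from pairwise to uniform orthogonality without compactness.

Let $\Theta$ be a closed convex subset of a separable Banach space, and consider
$$
Y_i=\eta_i(\theta)+\epsilon_i,\qquad i=1,2,\ldots,\tag{6.1}
$$
where the $\eta_i$ are continuous linear functionals. The errors are i.i.d. with an unknown density $f$ of mean zero and finite variance. The parameter is $(\theta,f)$, with the $L_1$ topology for $f$.

Theorem 7.7 of [6] treats a two-dimensional $\theta$ under a sufficient design condition, assuming symmetry of the errors in place of moments. Li [14] studied consistency of linear functionals in Hilbert space, and affine procedures for convex parameter sets are familiar from Donoho [7]. We combine affine tests with the scheme of Choquet's capacitability theorem [11, Section 30].

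**Theorem 6.1.** *For model (6.1), pairwise orthogonality, the Doob property and uniform orthogonality are each equivalent to*
$$
\sum_{i}\big(\eta_i(\theta)-\eta_i(\theta')\big)^2=\infty\qquad\text{for all }\theta\ne\theta'\text{ in }\Theta.\tag{6.2}
$$

*Proof.* Pairwise orthogonality implies (6.2), by Kakutani's theorem [10] for normal errors. It remains to deduce uniform orthogonality from (6.2).

For $v\in\ell^2$, let $\langle v,\epsilon\rangle=\sum_iv_i\epsilon_i$, with convergence in mean square. Fix $\tau>0$. Call a pair of sets $A,B\subset\Theta$ *separated* if there are a measurable $L:\mathbb R^\infty\to[-\infty,\infty]$ and a vector $v$ with $\|v\|_2\le\tau$ such that, for every $f$,
$$
L(Y)\le-1+\langle v,\epsilon\rangle\ \text{ a.s. if }\theta\in A,\qquad
L(Y)\ge1+\langle v,\epsilon\rangle\ \text{ a.s. if }\theta\in B.\tag{6.3}
$$
We show that any two disjoint closed convex sets $A,B\subset\Theta$ are separated. If one is empty, a constant $L$ suffices, so assume that neither is.

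**Step 1: increasing unions.** Let $(A_n,B_n)$ be increasing pairs, separated by $(L_n,v_n)$. A subsequence of $(v_n)$ converges weakly to some $v$ with $\|v\|_2\le\tau$. By Mazur's lemma there are finite convex combinations $v'_n$ of $\{v_k:k\ge n\}$ with $\|v'_n-v\|_2\le2^{-n}$.

Let $L'_n$ be the same combinations of the $L_k$, set to 0 where undefined. For $\theta\in A_n\cup B_n$, (6.3) shows that infinities of opposite signs almost surely do not occur together. So $(L'_n,v'_n)$ separates $(A_n,B_n)$.

For every $f$ we have $\sum_nE\langle v'_n-v,\epsilon\rangle^2<\infty$, and hence $\langle v'_n,\epsilon\rangle\to\langle v,\epsilon\rangle$ almost surely. Therefore $(\limsup_nL'_n,v)$ separates $\bigcup_nA_n$ from $\bigcup_nB_n$.

**Step 2: compact sets.** Let $K\subset A$ and $K'\subset B$ be compact, enlarged if necessary to be nonempty. Their closed convex hulls are compact and disjoint. The partial sums in (6.2) are continuous and increasing, so they tend to infinity uniformly on the product of these hulls.

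For some $n$, the images of the hulls under $(\eta_1,\ldots,\eta_n)$ are therefore compact convex sets at distance at least $4/\tau$. There is an affine function $L$ on $\mathbb R^n$, with gradient of norm $\tau$, that is at most $-2$ on the first image and at least $2$ on the second. By continuity, it separates open neighborhoods of $K$ and $K'$.

**Step 3: closed sets.** Suppose that $(A,B)$ is not separated. Fix a dense sequence in $\Theta$. Let $H_{j,n}$ be the union of the closed balls of radius $1/j$ around its first $n$ points. By Step 1 we can choose $n_1,n_2,\ldots$ successively so that, with $H_j=\bigcap_{i\le j}H_{i,n_i}$, none of the pairs $(A\cap H_j,B\cap H_j)$ is separated.

The set $H=\bigcap_jH_j$ is compact. Any sequence with $j$th term in $H_j$ is totally bounded and has a subsequence converging to a point of $H$. Since $A$ and $B$ are closed, any open neighborhoods of $A\cap H$ and $B\cap H$ contain $A\cap H_j$ and $B\cap H_j$ for large $j$. This contradicts Step 2.

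**Step 4: the decomposition.** Let $(L_n,v_n)$ separate $A$ and $B$ with $\tau=2^{-n}$. For every $f$, $\langle v_n,\epsilon\rangle\to0$ almost surely. The test $1\{\limsup_nL_n>0\}$ is thus almost surely 0 on $A$ and 1 on $B$.

Take continuous linear functionals $g_1,g_2,\ldots$ that separate points. For each $k$ and rationals $p<q$, let $\chi_{k,p,q}$ be such a test for $A=\{\theta\in\Theta:g_k(\theta)\le p\}$ and $B=\{\theta\in\Theta:g_k(\theta)\ge q\}$. Let $E$ consist of all $(\theta,f,y)$ such that:

- for all $k,p,q$, we have $\chi_{k,p,q}(y)=0$ if $g_k(\theta)\le p$, and $\chi_{k,p,q}(y)=1$ if $g_k(\theta)\ge q$;
- the empirical distribution functions of the residuals $y_i-\eta_i(\theta)$ converge at every rational point to the distribution function of $f$.

The set $E$ is measurable, and each section has probability one under its own parameter. The first condition determines $\theta$ from $y$, and the second then determines $f$. Hence the sections are disjoint. □
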